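\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Geodesic convexity with bounded steps]{Optimal Preconditioning is Geodesically Convex with Bounded Steps}
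\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Preconditioning; condition number; geodesic convexity; unitarily invariant norms}

\begin{abstract}
Do\u{g}an, Erg\"ur and Tsigaridas showed that minimizing a condition number over a symmetric group of preconditioners is a geodesically convex problem. We prove that the steps in the convexity inequality can be taken of bounded length. A fraction $t$ of the gap in $\sqrt{\kappa}$ between two preconditioners, however far apart, can be removed by a step of length at most $\Gamma\artanh t$. The constant $\Gamma$ depends neither on the input nor on the unitarily invariant norms that define $\kappa$. The result covers all symmetric subgroups of $\GL_m(\CC)\times\GL_n(\CC)$, and both linear and polynomial systems. For block-diagonal preconditioning of matrices we obtain $\Gamma=m+n$, which is optimal up to an additive $2$ when $m=n$.

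Consequently, an $\eps$-optimal two-sided block-diagonal preconditioner of an invertible $n\times n$ matrix can be computed with a number of real operations that is independent of the matrix. For the Frobenius norm, $O(n\log(n/\eps))$ Newton steps or $O(n^2(\log n+\eps^{-1/2}))$ first-order steps suffice, in place of $O(n^3\eps^{-2}\log(\kappa/\kappa^\star))$. For arbitrary unitarily invariant norms, $O(n^2(\log n+\eps^{-1}))$ Euclidean convex programs suffice, and a recent ellipsoid method brings the total work down to $\mathrm{poly}(n,\log(1/\eps))$.

Finally, we show that the Moore--Penrose condition number of a tall matrix behaves differently. It is not geodesically convex, and in the Frobenius norm its optimum over diagonal scalings is NP-hard to approximate within any constant.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The condition number of a system of equations governs both the accuracy of a computed solution and the speed of iterative solvers. To precondition $Ax=b$ is to replace $A$ by $XAY^{-1}$, where $X$ and $Y$ come from a class of matrices that are cheap to invert, such as block-diagonal ones. An optimal preconditioner minimizes the condition number over the class.

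Do\u{g}an, Erg\"ur and Tsigaridas \cite{DET25} proved that this problem is geodesically convex when the class is a symmetric matrix group and the norms are unitarily invariant. Convexity guarantees a fraction $t$ of the possible improvement to anyone who travels a fraction $t$ of the way to an optimum. It does not say how long the way is, and the way is often infinite.

\begin{example}\label{ex:jordan}
Let $S$ be the $n\times n$ upper shift matrix and $A=I+S$. We use the operator norm and positive diagonal $X=\diag(x_i)$, $Y=\diag(y_i)$. Taking $x_i=y_i=L^i$ with $L\to\infty$ shows that the optimal condition number is $1$.

Suppose that $A'=XAY^{-1}$ has condition number at most $e^\eps$, and scale $X$ so that the least singular value of $A'$ is $1$. The diagonal entries $d_i$ of $A'$ are eigenvalues, so $d_i\ge1$. If $s_i$ denotes the superdiagonal entry in row $i$, then $d_is_i$ is an entry of $A'^*A'-I$. Hence
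\[
y_i/y_{i+1}=s_i/d_i\le d_is_i\le e^{2\eps}-1 .
\]
Thus $\eps$-optimal preconditioners lie at distance $\Omega(n\log(1/\eps))$ from the identity, and for $n\ge2$ there is no optimal one.
\end{example}

We prove a convexity inequality in which the distance to the optimum does not appear. It shows that the growth rate in this example is the worst possible, for every block structure and every unitarily invariant norm.

\subsection*{Earlier work on linear systems}
For some norms the optimal diagonal scaling comes from a Perron vector, as Bauer showed \cite{Bau63}. For the operator norm it is described by linear matrix inequalities \cite{QGH25}. Two-sided diagonal scaling of an invertible matrix in the Frobenius norm is an instance of matrix balancing, for which specialized algorithms such as \cite{CMTV17} can be much faster than ours. Li \cite{Li26} studies block and Kronecker preconditioners of positive definite matrices in the geodesic framework.

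The algorithms of \cite{DET25} concern the Frobenius norm. Their stated iteration bounds are $O(\max(m,n)^3\eps^{-2}\log(\kappa/\kappa^\star))$ for groups containing the diagonal matrices and $\widetilde O(\kappa^2\log(1/\eps))$ for left preconditioning. The first rests on the non-commutative duality of B\"urgisser, Franks, Garg, Oliveira, Walter and Wigderson \cite{BFG19}. That paper also has a diameter bound and a second-order method. Applied to a quiver with two vertices, these give a running time polynomial in $m+n$, $\log(\kappa/\kappa^\star)$ and $\log(1/\eps)$ for block-diagonal groups. This theory requires a norm that comes from an inner product.

Hu and Simchi-Levi \cite{HS26} recently gave a linearly convergent ellipsoid method for nonsmooth geodesically convex functions on locally symmetric spaces. Its cost is polynomial in the radius of the search region, so it needs a diameter bound as input.

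Our inequality yields duality and diameter bounds for all unitarily invariant norms. Together with a Perron-type starting point, it gives complexity bounds for block-diagonal groups in which the matrix does not appear.

\subsection*{Polynomial systems}
The local condition number of a polynomial system can be lowered by recombining the equations and changing the variables. Here \cite{DET25} gives an iteration bound proportional to $\eps^{-2}$ and exponential in $m+n$, again for the Frobenius norm. We obtain the rate $\eps^{-1}$ for every unitarily invariant norm. When the variables are changed, our constant is also exponential in $m+n$.

\medskip
Section~\ref{sec:results} fixes notation and states the results. Section~\ref{sec:groups} proves the convexity theorem and analyzes two descent schemes. Sections~\ref{sec:linear} and~\ref{sec:poly} treat linear and polynomial systems.

\section{Preconditioning with bounded steps}\label{sec:results}

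\subsection{A primer on groups and condition numbers}
Put $N=m+n$ and regard $g=(X,Y)\in\GL_m(\CC)\times\GL_n(\CC)$ as the $N\times N$ matrix $X\oplus Y$. Let $G$ be a \emph{symmetric} subgroup, meaning that it is Zariski-closed and closed under adjoints. Write $K$ for its unitary elements and $\fp$ for the Hermitian part of its Lie algebra. Then $G=K\exp\fp$, and the geodesics of the space of cosets $Kg$ are the curves $s\mapsto Ke^{sH}g$ with $H\in\fp$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote two arbitrary unitarily invariant norms.

In the \emph{linear case} we are given nonzero $A\in\CC^{m\times n}$ and $B\in\CC^{n\times m}$, and we minimize the cross condition number
\begin{equation}\label{eq:lin}
\kappa(g)=\|XAY^{-1}\|_1\,\|YBX^{-1}\|_2 .
\end{equation}
For $B=A^\dagger$ this is the condition number of $XAY^{-1}$, provided that $A$ is invertible, or that $A$ has rank $m$ and $Y$ is scalar. Section~\ref{sec:rect} explains why some such proviso is needed.

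In the \emph{polynomial case} we are given a nonzero system $f$ of $m$ polynomials of degree at most $D\ge1$ in $n$ variables, and a nonzero $B\in\CC^{n\times m}$. With $\|\cdot\|_W$ the Bombieri--Weyl norm, we minimize
\begin{equation}\label{eq:pol}
\kappa(g)=\|X(f\circ Y^{-1})\|_W\,\|YBX^{-1}\|_2 .
\end{equation}
For $B=D_\xi(f)^\dagger$ this is the local condition number of the transformed system at $Y\xi$, under the same proviso on the Jacobian $D_\xi(f)$.

Both objectives have the form $\kappa(g)=\|\pi_1(g)v_1\|_1\|\pi_2(g)v_2\|_2$, where $\pi_i$ is a rational representation on a space $V_i$ with a $K$-invariant norm. We set
\[
\kappa^\star=\inf_{g\in G}\kappa(g),\qquad \Delta(g)=\log\big(\kappa(g)/\kappa^\star\big),
\]
and call $g$ \emph{$\eps$-optimal} if $\Delta(g)\le\eps$. Whenever $\Delta$ is used we assume $\kappa^\star>0$, which is automatic in the linear case with $B=A^\dagger$. Throughout, $0<\eps<1/2$.

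The proof of the main theorem of \cite{DET25} (Theorem~2.2 there) establishes the following for \eqref{eq:lin} and \eqref{eq:pol}:
\begin{equation}\label{eq:old}
s\mapsto\log\kappa(e^{sH}g)\ \text{ is convex for all }g\in G\text{ and }H\in\fp .
\end{equation}

We call $G$ an \emph{algebra group} if it is the group of invertible elements of $\cA=\cA_1\oplus\cA_2$, where $\cA_1\subseteq\CC^{m\times m}$ and $\cA_2\subseteq\CC^{n\times n}$ are $*$-subalgebras containing the identity. Block-diagonal matrices with any block sizes are the main example. Scalars do not affect \eqref{eq:lin}, so $\cA_2=\CC I$ describes left preconditioning.

The groups in \cite[Theorem~2.6]{DET25} all reduce to this case. Indeed, only the Lie algebra matters. If it contains the diagonal matrices, then it is spanned by matrix units, and it is closed under products because $[E_{ij},E_{jk}]=E_{ik}$ for $i\ne k$.

\subsection{Statement of the convexity theorem}

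\begin{theorem}\label{thm:main}
Let $G\subseteq\GL_m(\CC)\times\GL_n(\CC)$ be a symmetric subgroup and let $\kappa$ be given by \eqref{eq:lin} or \eqref{eq:pol}. There is a constant $\Gamma\ge1$, depending only on $G$ and, in the polynomial case, on $D$, with the following property. For all $g_0,g_1\in G$ and $t\in(0,1)$ there is $H\in\fp$ such that
\begin{equation}\label{eq:main}
\|H\|\le\Gamma\artanh t,\qquad
\sqrt{\kappa(e^Hg_0)}\le(1-t)\sqrt{\kappa(g_0)}+t\sqrt{\kappa(g_1)} .
\end{equation}
\begin{enumerate}[(i)]
\item In the linear case, $\Gamma=m+n$ works for every algebra group. If $m=n\ge2$ and $G$ contains the invertible diagonal matrices, no $\Gamma<m+n-2$ works for all $A$ and $B$.
\item In the polynomial case, $\Gamma=(D+1)^{O(m+n)}$ works whenever $G$ contains the invertible diagonal matrices.
\end{enumerate}
\end{theorem}

Geodesic convexity gives the second inequality of \eqref{eq:main} with $\|H\|$ equal to $t$ times the distance from $g_0$ to $g_1$. The theorem removes this distance, at the price of leaving the geodesic. One cannot replace $\sqrt\kappa$ by $\log\kappa$, because a bounded step changes $\log\kappa$ by a bounded amount.

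Since $H$ ranges over a compact set, \eqref{eq:main} also holds with $\kappa^\star$ in place of $\kappa(g_1)$. We use this without further comment.

\begin{corollary}\label{cor:main}
Let $g\in G$.
\begin{enumerate}[(i)]
\item There is an $\eps$-optimal element $e^Hg$ with $\|H\|\le\frac\Gamma4\Delta(g)+\frac\Gamma2\log\frac4\eps$.
\item Every subgradient $\nabla\in\fp$ of $\log\kappa$ at $g$ satisfies
$\sqrt{\kappa^\star/\kappa(g)}\ge1-\frac\Gamma2\|\nabla\|_{\tr}$.
\end{enumerate}
\end{corollary}

For inner-product norms, statements of this form are due to \cite{BFG19}.\footnote{The two-sided duality bound in \cite[\S5.3]{DET25} is derived from total unimodularity of a weight matrix. Its rows $(e_1-e_2,\pm(e_1-e_2))$ contain a minor of absolute value $2$, so we do not use that argument. Corollary~\ref{cor:main}(ii) recovers the bound up to a constant factor, since $\|\nabla\|_{\tr}\le\sqrt N\|\nabla\|_F$.}

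\subsection{Algorithms for the optimal preconditioner}
We count exact operations on real numbers, including roots, exponentials, logarithms and Hermitian eigendecompositions. We make no claim about bit complexity. There are three kinds of steps.
\begin{itemize}
\item A \emph{Newton step} approximately minimizes a convex quadratic function over an operator-norm ball in $\fp$.
\item A \emph{convex step} approximately minimizes a sum of two norms of affine functions over such a ball.
\item A \emph{first-order step}, for an algebra group, consists of $O(1)$ evaluations of a gradient or Hessian-vector product of $\log\kappa$ and $O(1)$ eigendecompositions in $\cA$. For blocks of size $b$ it costs $O(N^2b)$ operations, as does a step of gradient descent.
\end{itemize}

\begin{theorem}\label{thm:algo}
Consider the linear case for an algebra group. After an initialization with $N^{O(1)}$ operations, an $\eps$-optimal preconditioner can be computed with
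\begin{enumerate}[(i)]
\item $O(N\log(N/\eps))$ Newton steps for the Frobenius norm, and these can be carried out with $O(N^2(\log N+\eps^{-1/2}))$ first-order steps in total;
\item $O(N^2(\log N+\eps^{-1}))$ convex steps for arbitrary unitarily invariant norms;
\item $\mathrm{poly}(N,\log(1/\eps))$ operations and evaluations of the norms and their subgradients, for arbitrary unitarily invariant norms.
\end{enumerate}
None of these bounds depends on $A$ or $B$.
\end{theorem}

Part (iii) uses the ellipsoid method of \cite{HS26} as a subroutine. Nothing else in the paper depends on that method. For other groups and for polynomial systems we have the following.

\begin{theorem}\label{thm:general}
Let $G$ be any symmetric subgroup. Put $\nu=2$ in the linear case and $\nu=D+1$ in the polynomial case. Given $g_0\in G$ and a number $b_0\ge\Delta(g_0)$, an $\eps$-optimal preconditioner is reached after $O(\nu^2\Gamma^2(b_0+\eps^{-1}))$ convex steps. If the matrix norms are Frobenius norms, $O(\nu\Gamma(b_0+\log(1/\eps)))$ Newton steps suffice.
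\end{theorem}

\subsection{Rectangular matrices}\label{sec:rect}
Theorem~2.2 of \cite{DET25} is stated for the Moore--Penrose condition number $\|XAY^{-1}\|_1\|(XAY^{-1})^\dagger\|_2$ of an arbitrary matrix. Its proof uses $(XAY^{-1})^\dagger=YA^\dagger X^{-1}$, which can fail, and then so can the conclusion.

For instance, let $A$ have rows $(1,0),(0,1),(0,1)$ and let $X=\diag(2,1,e^s)$. The singular values of $XA$ are $2$ and $\sqrt{1+e^{2s}}$. For $s<0$ the logarithm of their ratio is $\log2-\frac12\log(1+e^{2s})$, which is strictly concave. The next theorem shows that the obstacle is also computational.

\begin{theorem}\label{thm:hard}
Given an integer matrix $A$ of full column rank, it is NP-hard to approximate
\[
\inf\big\{\|XAY^{-1}\|_F\,\|(XAY^{-1})^\dagger\|_F:\ X,Y\text{ invertible and diagonal}\big\}
\]
within any constant factor.
\end{theorem}

\section{Bounded Steps in Matrix Groups}\label{sec:groups}

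The proof of \eqref{eq:old} uses the Heinz--Kato inequality for the power function $p^t$. On a finite spectrum, we replace $p^t$ by a rational function that varies by a bounded factor on all of $(0,\infty)$.

\subsection{A rational substitute for the power function}

\begin{lemma}\label{lem:rational}
Let $p_1,\dots,p_k>0$ be distinct and let $t\in(0,1)$. There are numbers $0<a_1<b_1<\dots<a_k<b_k$ such that $\varphi(p)=\prod_{j=1}^k\frac{p+a_j}{p+b_j}$ satisfies
\[
\frac{p_i\varphi'(p_i)}{\varphi(p_i)}=t\quad\text{for all }i,
\qquad
\frac{b_j}{a_j}\le\Big(\frac{1+t}{1-t}\Big)^2\quad\text{for all }j .
\]
\end{lemma}

The proof follows the construction of principal representations in Markov's moment problem \cite{KN77}. It uses two classical facts \cite[Part~V, Problems~75 and~80]{PS76}. First, a nonzero real function $\sum_iq_i(s)e^{-p_is}$ with polynomials $q_i$ of degree less than $m_i$ has fewer than $\sum_im_i$ real zeros. Second, the Laplace transform of a nonzero function has at most as many real zeros as the function has sign changes.

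\begin{proof}
For measurable $\eta:(0,\infty)\to[0,1]$ put
\[
u_\eta(p)=\int_0^\infty\frac{p\,\eta(y)}{(p+y)^2}\,dy .
\]
The constant $\eta=t$ gives $u_\eta=t$. Fix $p_0>0$ different from $p_1,\dots,p_k$. The vectors
\[
\big(u_\eta(p_0),\,u_\eta(p_1),u_\eta'(p_1),\dots,u_\eta(p_k),u_\eta'(p_k)\big)
\]
form a convex subset of $\RR^{2k+1}$, which is compact by weak-$*$ compactness. Choose $\eta$ to minimize $u_\eta(p_0)$ subject to $u_\eta(p_i)=t$ and $u_\eta'(p_i)=0$ for $1\le i\le k$. Write $u=u_\eta$. Comparison with the constant function gives $u(p_0)\le t$.

By minimality, the vector belonging to $\eta$ is not an interior point of the convex set. A supporting hyperplane shows that $\eta$ maximizes $\int w\eta\,dy$ among all functions with values in $[0,1]$. Here $w$ is a nontrivial linear combination of $(p_0+y)^{-2}$ and of $(p_i+y)^{-2},(p_i+y)^{-3}$ for $1\le i\le k$.

The function $w$ is the Laplace transform of $s$ times a nontrivial combination of $e^{-p_0s}$, $e^{-p_is}$ and $se^{-p_is}$. By the two facts above, $w$ has at most $2k$ positive zeros. Hence $\eta$ is almost everywhere the indicator of $\{w>0\}$, a step function with jumps at points $c_1,\dots,c_l>0$, where $l\le2k$.

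Integrating gives
\[
u(p)-t=\eta(0^+)-t+\sum_{j=1}^l\pm\frac p{p+c_j}=\frac{q(p)}{\prod_j(p+c_j)},\qquad\deg q\le l .
\]
We have $q(0)\ne0$ because $\eta(0^+)\in\{0,1\}$. Since $q$ has a double zero at each of $p_1,\dots,p_k$, it follows that $l=2k$ and $q=\gamma\prod_{i=1}^k(p-p_i)^2$ with $\gamma\ne0$. From $u(p_0)\le t$ we get $\gamma<0$. Thus $u\le t$ everywhere, and in particular $\eta(0^+)=0$.

So $\eta$ is the indicator of $k$ disjoint intervals $[a_j,b_j]$, and
\[
u(p)=\sum_{j=1}^k\Big(\frac p{p+a_j}-\frac p{p+b_j}\Big)=\frac{p\varphi'(p)}{\varphi(p)} .
\]
Each summand is positive, hence at most $t$. At $p=\sqrt{a_jb_j}$ the $j$th summand equals $(\sqrt{b_j}-\sqrt{a_j})/(\sqrt{b_j}+\sqrt{a_j})$. This gives the bound on $b_j/a_j$.
\end{proof}

\subsection{A Heinz--Kato inequality with bounded condition number}

\begin{proposition}\label{prop:heinz}
Let $P$ be a positive definite matrix with $k$ distinct eigenvalues and let $t\in(0,1)$. There is a Hermitian matrix $H$, which is a polynomial in $P$, such that $\|H\|\le k\artanh t$ and
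\[
\|e^HTe^{-H}\|_1\le(1-t)\|T\|_1+t\,\|P^{1/2}TP^{-1/2}\|_1
\]
for every matrix $T$ and every unitarily invariant norm $\|\cdot\|_1$.
\end{proposition}

We use Schur multipliers, a standard route to inequalities of Heinz type \cite[Chapter~5]{Bha07}. Write $\circ$ for the entrywise product. If $\alpha$ is positive semidefinite with all diagonal entries equal to $s$, then $\|\alpha\circ T\|_1\le s\|T\|_1$ for every unitarily invariant norm \cite{AHJ87}.

\begin{proof}
We may assume $P=\diag(p_i)$. Take $\varphi$ from Lemma~\ref{lem:rational} for the distinct eigenvalues, and set $\psi(p)=p/\varphi(p)$. For $l\ne j$, the numbers $a_l,b_l$ lie on the same side of $[a_j,b_j]$. Computing residues therefore gives
\[
\varphi(p)=1-\sum_j\frac{r_j}{p+b_j},\qquad
\psi(p)=p+\sum_j\frac{s_jp}{p+a_j},\qquad r_j,s_j>0 .
\]
The divided differences, read as derivatives when $p=q$, are
\[
\varphi[p,q]=\sum_j\frac{r_j}{(p+b_j)(q+b_j)},\qquad
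\psi[p,q]=1+\sum_j\frac{s_ja_j}{(p+a_j)(q+a_j)} .
\]
Both are positive semidefinite kernels. With $\varphi_i=\varphi(p_i)$, the matrices
\[
\alpha_{ij}=\sqrt{\varphi_i\varphi_j}\;\psi[p_i,p_j],\qquad
\beta_{ij}=\sqrt{\frac{p_ip_j}{\varphi_i\varphi_j}}\;\varphi[p_i,p_j]
\]
are thus positive semidefinite. If $p_i=p_j$, then $\beta_{ij}=t$ and $\alpha_{ij}=1-t$. Otherwise
\[
\alpha_{ij}+\beta_{ij}\sqrt{\frac{p_i}{p_j}}
=\frac{(p_i\varphi_j-p_j\varphi_i)+p_i(\varphi_i-\varphi_j)}{\sqrt{\varphi_i\varphi_j}\,(p_i-p_j)}
=\sqrt{\frac{\varphi_i}{\varphi_j}} .
\]
Hence, for $H=\frac12\log\varphi(P)-cI$ with any real $c$,
\[
e^HTe^{-H}=\alpha\circ T+\beta\circ\big(P^{1/2}TP^{-1/2}\big),
\]
and the norm inequality follows. The values of $\varphi$ lie between $\prod_ja_j/b_j$ and $1$. So the spectrum of $H$ lies in an interval of length $k\log\frac{1+t}{1-t}=2k\artanh t$, and we choose $c$ to center this interval at $0$.
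\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Applying $g_0$ to $(A,B)$ and replacing $g_1$ by $g_1g_0^{-1}$, we may assume $g_0=I$. By the polar decomposition we may assume that $g_1=(X,Y)$ is positive definite. Multiplying $X$ by a positive scalar preserves $\kappa(g_1)$, and lets us arrange
\[
\frac{\|XAY^{-1}\|_1}{\|A\|_1}=\frac{\|YBX^{-1}\|_2}{\|B\|_2}=\varrho:=\sqrt{\kappa(g_1)/\kappa(I)} .
\]
Apply Proposition~\ref{prop:heinz} to $P=g_1^2\in\cA$. The resulting $H=(H_1,H_2)$ lies in $\fp$ and has $\|H\|\le N\artanh t$.

Take $T=\left(\begin{smallmatrix}0&A\\0&0\end{smallmatrix}\right)$, and extend $\|\cdot\|_1$ to $N\times N$ matrices by applying its gauge function to the $\min(m,n)$ largest singular values. We obtain
\[
\|e^{H_1}Ae^{-H_2}\|_1\le(1-t+t\varrho)\|A\|_1 .
\]
The same $H$ gives $\|e^{H_2}Be^{-H_1}\|_2\le(1-t+t\varrho)\|B\|_2$. Multiplying these inequalities and taking square roots proves \eqref{eq:main}.

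For the lower bound use operator norms, $A=I$, and the shift $B=S$ of Example~\ref{ex:jordan}. Then $\kappa(I)=1$ and $\kappa^\star=0$. For $e^H=(X,Y)$,
\[
\kappa(e^H)\ge\|XSX^{-1}\|\ge\|XS^{n-1}X^{-1}\|^{1/(n-1)}\ge e^{-2\|H\|/(n-1)} .
\]
So \eqref{eq:main} forces $\Gamma\artanh t\ge(n-1)\log\frac1{1-t}$. Letting $t\to1$ gives $\Gamma\ge2n-2$.
\end{proof}

\subsection{Arbitrary symmetric subgroups}
A general group is not closed under functions of matrices, so we need another construction. We truncate a conic decomposition of the step, as Straszak and Vishnoi do for log-sum-exp functions \cite{SV19}. We then compensate for the truncation exactly, by perturbing the Poisson kernel of a strip. Here $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:torus}
Let $\Omega=-\Omega\subset\ZZ^r$ be a set of $k$ vectors of length at most $W$ that contains $0$ and the unit vectors. For every $h\in\RR^r$ there are $h'\in\RR^r$ with
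\[
|h'|\le R:=O\big(r\,(2W)^{r-1}\,k\log k\big)
\]
and positive measures $\mu_0,\mu_1$ on $\RR$, each of mass $1/2$, such that for all $\omega\in\Omega$
\begin{equation}\label{eq:torus}
e^{\langle\omega,h'\rangle/2}=\int e^{\ii\tau\langle\omega,h'\rangle}d\mu_0(\tau)
+e^{\langle\omega,h\rangle}\int e^{\ii\tau\langle\omega,h'\rangle}d\mu_1(\tau).
\end{equation}
\end{lemma}

\begin{proof}
Let $L\ge3$ be a parameter. We write $C$ for absolute constants.

\emph{Step 1: the vector $h'$.} Consider the cone
\[
\{x\in\RR^r:\ \langle\delta,x\rangle\ge0\text{ for all }\delta\in\Omega-\Omega\text{ with }\langle\delta,h\rangle\ge0\}.
\]
It contains $h$ and lies in an orthant. Each extreme ray is orthogonal to $r-1$ independent vectors of $\Omega-\Omega$. By Cramer's rule and Hadamard's inequality, it is spanned by an integer vector of length at most $(2W)^{r-1}$.

By Carath\'eodory's theorem, $h=\sum_lc_lx_l$ with at most $r$ such vectors $x_l$ and with $c_l\ge0$. Set $h'=\sum_l\min(c_l,L)x_l$, so that $|h'|\le rL(2W)^{r-1}$. For $\delta\in\Omega-\Omega$, the integers $\langle\delta,x_l\rangle$ are all nonnegative or all nonpositive. Therefore
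\begin{equation}\label{eq:sign}
\langle\delta,h-h'\rangle>0\ \Longrightarrow\ \langle\delta,h'\rangle\ge L
\qquad(\delta\in\Omega-\Omega).
\end{equation}

\emph{Step 2: the required Fourier coefficients.} Put $\lambda_\omega=\langle\omega,h'\rangle$ and $d_\omega=\langle\omega,h-h'\rangle$. Let $\mathcal R\subset\CC$ be the union of the squares $|\re z-\lambda_\omega|\le1$, $|\im z|\le1$. Its components are rectangles. By \eqref{eq:sign}, all $\omega$ with $\lambda_\omega$ in one component have the same value $d=d_\omega$. On that component define
\[
F_0(z)=\frac{\sinh(z/2+d)}{\sinh(z+d)},\qquad F_1(z)=\frac{\sinh(z/2)}{\sinh(z+d)} .
\]
Then $F_0(z)+e^{z+d}F_1(z)=e^{z/2}$. If $d=0$, both functions equal
\[
\sigma(z)=\frac1{2\cosh(z/2)}=\int_\RR e^{\ii\tau z}\frac{d\tau}{2\cosh\pi\tau} .
\]
It now suffices to find positive measures with $\int e^{\ii\tau\lambda_\omega}d\mu_j=F_j(\lambda_\omega)$ for all $\omega$. The case $\omega=0$ gives their mass.

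If $d\ne0$, then \eqref{eq:sign} shows that $\re z$ has the sign of $d$ and $|\re z|\ge L-1$ on the component. There $F_0$, $F_1$ and $\sigma$ are all bounded by $Ce^{-L/2}$. Fix $j\in\{0,1\}$ and put $\chi=F_j-\sigma$. This function is holomorphic near $\mathcal R$, is bounded by $Ce^{-L/2}$ on $\mathcal R$, and satisfies $\chi(-\lambda_\omega)=\chi(\lambda_\omega)\in\RR$.

\emph{Step 3: the perturbation.} Define
\[
Q(x)=\frac1{2\pi\ii}\oint_{\partial\mathcal R}\chi(z)\,\frac{e^{-(x-z)^2}}{z-x}
\Big(1-\prod_{\omega\in\Omega}\frac{x-\lambda_\omega}{z-\lambda_\omega}\Big)\,dz .
\]
The bracket vanishes at $x=z$, so $Q$ is entire. Cauchy's formula gives $Q(\lambda_\omega)=\chi(\lambda_\omega)$.

The contour has length at most $8k$, and $|z-\lambda_\omega|\ge1$ on it. So the bracket is bounded by $(1+|x-z|)^k-1\le k|x-z|(1+|x-z|)^{k}$. It follows that $Q$ decays rapidly in horizontal strips and that, for $|y|\le\pi$,
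\[
\int_\RR|Q(s+\ii y)|\,ds\le Ck^2e^{-L/2}\int_\RR e^{-s^2}(6+|s|)^k\,ds\le(Ck)^ke^{-L/2}.
\]
Let $q(\tau)=\frac1{2\pi}\int_\RR Q(x)e^{-\ii\tau x}dx$. Moving the line of integration to $\im x=-\pi\operatorname{sign}\tau$ gives $|q(\tau)|\le(Ck)^ke^{-L/2}e^{-\pi|\tau|}$. For a suitable $L=O(k\log k)$ this is at most $1/(2\cosh\pi\tau)$. Then
\[
d\mu_j=\Big(\frac1{2\cosh\pi\tau}+\re q(\tau)\Big)d\tau
\]
is a positive measure. By Fourier inversion,
\[
\int e^{\ii\tau\lambda_\omega}d\mu_j=\sigma(\lambda_\omega)+\tfrac12\big(Q(\lambda_\omega)+\overline{Q(-\lambda_\omega)}\big)=F_j(\lambda_\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the general assertion of Theorem~\ref{thm:main}]
Let $\fa\subseteq\fp$ be a maximal abelian subspace, so that $G=K\exp(\fa)K$. Since $\exp(\ii\fa)$ is a compact torus, $\fa$ has a basis $E_1,\dots,E_{r-1}$ with $e^{2\pi\ii E_j}=I$. In this basis the weights of $V_1$ and $V_2$ are integer vectors.

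Append a last coordinate $+1$ to the weights of $V_1$ and $-1$ to those of $V_2$. Let $\Omega\subset\ZZ^r$ consist of these vectors, the unit vectors, their negatives, and $0$. For $x\in\RR^r$ put $a(x)=\sum_{j<r}x_jE_j$, and let $c_G=\max_{|x|\le1}\|a(x)\|$.

For $x\in\CC^r$ let $\varpi(x)$ multiply the weight space of $\omega$ by $e^{\sum_j\omega_jx_j}$. If $x$ is imaginary, then $\varpi(x)$ acts on each $V_i$ as an element of $K$ times a scalar of modulus one, and so it is an isometry. If $x$ is real, then $\|\varpi(x)v_1\|_1\|\varpi(x)v_2\|_2=\kappa(e^{a(x)})$.

First let $t=1/2$. As before we may assume $g_0=I$. After applying an element of $K$ to $v_1,v_2$, which only conjugates $H$, we may also assume $g_1=e^{a(h)}$. Choose the last coordinate of $h$ so that both ratios $\|\varpi(h)v_i\|_i/\|v_i\|_i$ equal $\varrho=\sqrt{\kappa(g_1)/\kappa(I)}$. By \eqref{eq:torus},
\[
\varpi(h'/2)v_i=\int\varpi(\ii\tau h')v_i\,d\mu_0+\int\varpi(\ii\tau h')\varpi(h)v_i\,d\mu_1 .
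\]
Hence $\|\varpi(h'/2)v_i\|_i\le\frac12(1+\varrho)\|v_i\|_i$ for $i=1,2$. So $H=a(h')/2$ satisfies the second inequality of \eqref{eq:main}, and $\|H\|\le R':=c_GR/2$.

For $t<1/2$ use the step $2tH$, noting that $\sqrt\kappa$ is convex along geodesics by \eqref{eq:old}.

For $t>1/2$ we may assume $\kappa(g_1)\le\kappa(g_0)$, since otherwise $H=0$ works. Apply the case $t=1/2$ successively $j=\lceil\log_2\frac1{1-t}\rceil$ times, always with target $g_1$. The resulting element $g$ has
\[
\sqrt{\kappa(g)}\le2^{-j}\sqrt{\kappa(g_0)}+(1-2^{-j})\sqrt{\kappa(g_1)}
\le(1-t)\sqrt{\kappa(g_0)}+t\sqrt{\kappa(g_1)} .
\]
Both $gg_0^{-1}$ and its inverse have operator norm at most $e^{jR'}$. Thus $gg_0^{-1}\in Ke^H$ with $\|H\|\le jR'\le6R'\artanh t$. We may take $\Gamma=\max(1,3c_GR)$.
\end{proof}

\begin{remark}
For general groups no bound in terms of $m,n$ alone is possible. Let $G$ consist of the pairs $(X,X)$ with $X=\diag(1,z,z^L)$, and take $A=I+E_{12}$, $B=A^{-1}$. A step of length $\|H\|$ changes $\log|z|$ by $\|H\|/L$, so $\Gamma=\Omega(L)$.
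\end{remark}

\subsection{Duality and descent}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), choose $t$ with $1-t=\frac\eps2e^{-\Delta(g)/2}$. Then \eqref{eq:main} gives $\sqrt{\kappa(e^Hg)/\kappa^\star}\le1+\eps/2$, and $\artanh t\le\frac12\log\frac2{1-t}$ gives the bound on $\|H\|$.

For (ii), put $\varrho=\sqrt{\kappa^\star/\kappa(g)}$. The subgradient inequality and \eqref{eq:main} give
\[
-\|\nabla\|_{\tr}\,\Gamma\artanh t\le\log\frac{\kappa(e^Hg)}{\kappa(g)}\le2\log\big(1-t(1-\varrho)\big)\le-2t(1-\varrho).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

Write $\underline x=\min(1,x)$. For $0<r\le1$, use the upper bound in the last display with $t=\tanh(r/\Gamma)\ge r/(2\Gamma)$. Since $1-e^{-x/2}\ge\underline x/3$ for $x\ge0$, we get
\begin{equation}\label{eq:local}
\min_{\|H\|\le r}\Delta(e^Hg)\le\Delta(g)-\frac r{3\Gamma}\,\underline{\Delta(g)} .
\end{equation}

We feed \eqref{eq:local} into two known schemes: linearization inside the norm, and the box-constrained Newton method of \cite{CMTV17,AGL18,BFG19}. Let $\Pi_i$ be the derivative of $\pi_i$.

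\begin{proposition}\label{prop:descent}
Suppose that $\nu\ge1$ and $\|\Pi_i(H)v\|_i\le\nu\|H\|\|v\|_i$ for all $H\in\fp$, $v\in V_i$ and $i=1,2$. Let $\Delta(g)\le b$ with $b>0$.
\begin{enumerate}[(i)]
\item One convex step gives $g'$ with $\Delta(g')\le b-\underline b^2/(324\nu^2\Gamma^2)$.
\item If both norms come from inner products, one Newton step, solved to additive accuracy $\underline b/(384\nu\Gamma)$, gives $g'$ with $\Delta(g')\le b-\underline b/(384\nu\Gamma)$.
\end{enumerate}
Starting from $b=b_0$, the bound falls below $\eps$ after $O(\nu^2\Gamma^2(b_0+\eps^{-1}))$ steps in case (i), and after $O(\nu\Gamma(b_0+\log(1/\eps)))$ steps in case (ii).
\end{proposition}

\begin{proof}
Let $w_i=\pi_i(g)v_i/\|\pi_i(g)v_i\|_i$ and $F(H)=\Delta(e^Hg)-\Delta(g)$. We will use that $x\mapsto x-c\underline x$ is nondecreasing for $0\le c\le1$.

(i) Put $r=\underline b/(54\nu^2\Gamma)$ and
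\[
M(H)=\|w_1+\Pi_1(H)w_1\|_1+\|w_2+\Pi_2(H)w_2\|_2-2 .
\]
Let $\|H\|\le r$. Then $\|e^{\Pi_i(H)}w_i-w_i-\Pi_i(H)w_i\|_i\le\nu^2r^2$. Also $x_i=\log\|e^{\Pi_i(H)}w_i\|_i$ satisfies $|x_i|\le\nu r$, so $|e^{x_i}-1-x_i|\le\nu^2r^2$. Hence $|F-M|\le4\nu^2r^2$ on this ball.

Let $H$ minimize $M$ on the ball to within $\nu^2r^2$. By \eqref{eq:local},
\[
\Delta(e^Hg)\le b-\frac{r\underline b}{3\Gamma}+9\nu^2r^2=b-\frac{\underline b^2}{324\nu^2\Gamma^2}.
\]

(ii) Put $\phi(s)=F(sH)$. The matrix $H$ acts on $V_1\otimes V_2$ by a Hermitian operator whose eigenvalues satisfy $|\lambda|\le2\nu\|H\|$. Expanding $w_1\otimes w_2$ in eigenvectors gives $\phi(s)=\frac12\log\sum_\lambda c_\lambda e^{2s\lambda}$ with $c_\lambda\ge0$.

For the probability distribution proportional to $c_\lambda e^{2s\lambda}$, the derivative $\phi''(s)$ is twice the variance of $\lambda$, and $\phi'''(s)$ is four times its third central moment. Thus
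\begin{equation}\label{eq:robust}
0\le\phi''\le8\nu^2\|H\|^2,\qquad|\phi'''|\le8\nu\|H\|\,\phi'' .
\end{equation}
For $\|H\|\le r:=1/(16\nu)$ it follows that $\phi''(0)/2\le\phi''(s)\le2\phi''(0)$ on $[0,1]$.

Define $M(H)=\phi'(0)+\phi''(0)$, a convex quadratic function of $H$. Taylor's formula gives
\[
4M(H/4)=\phi'(0)+\tfrac14\phi''(0)\le F(H)\le M(H)\qquad(\|H\|\le r).
\]
By \eqref{eq:local}, the minimum of $M$ on the ball is at most $-\underline{\Delta(g)}/(192\nu\Gamma)$. An approximate minimizer $H$ gives the claim with $g'=e^Hg$.

Finally, while $b>1$ each step subtracts a fixed amount from $b$. Once $b\le1$, a step in (i) increases $1/b$ by at least $1/(324\nu^2\Gamma^2)$, and a step in (ii) multiplies $b$ by $1-1/(384\nu\Gamma)$.
\end{proof}

\section{Preconditioning Linear Systems}\label{sec:linear}

Every unitarily invariant norm satisfies $\|H_1A-AH_2\|_1\le2\|H\|\|A\|_1$. So Proposition~\ref{prop:descent} applies with $\nu=2$, which proves the linear case of Theorem~\ref{thm:general}. For algebra groups it remains to remove the dependence on $b_0$.

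\subsection{A starting point within a polynomial factor}
We adapt Bauer's Perron scaling \cite{Bau63} to matrix algebras. The link between similarity and the spectral radius of a completely positive map is known; see \cite{Pas21}.

\begin{lemma}\label{lem:start}
For an algebra group, an element $g_0$ with $\Delta(g_0)\le4\log N$ can be computed with $N^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Rescale both norms so that $\|\cdot\|\le\|\cdot\|_i\le\|\cdot\|_{\tr}\le\sqrt{N/2}\,\|\cdot\|_F$. Let $E$ be the orthogonal projection of $\CC^{N\times N}$ onto $\cA$. It preserves positive semidefiniteness, being the average of the conjugations by unitaries that commute with $\cA$. Put
\[
T=\begin{pmatrix}0&A\\B&0\end{pmatrix},\qquad\Phi:\cA\to\cA,\quad\Phi(Z)=E(TZT^*),
\]
and let $\rho$ be the spectral radius of $\Phi$.

We first show $\rho\le\kappa^\star$. Given $g=(X,Y)$, scale $X$ so that $\|XAY^{-1}\|=\|YBX^{-1}\|=s$. Then $\|gTg^{-1}\|=s$, so $Z=(g^*g)^{-1}$ satisfies $TZT^*\preceq s^2Z$. Hence $\Phi^j(Z)\preceq s^{2j}Z$ for all $j$. Every Hermitian element of $\cA$ lies between two multiples of $Z$, so $\rho\le s^2\le\kappa(g)$.

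Conversely, let $\theta>\rho$. Then
\[
Z=(\theta-\Phi)^{-1}(I)=\sum_{j\ge0}\theta^{-j-1}\Phi^j(I)
\]
is positive definite and $\Phi(Z)\preceq\theta Z$. For $g_0=Z^{-1/2}\in G$, the inequality of arithmetic and geometric means gives
\[
\kappa(g_0)\le\frac N4\|g_0Tg_0^{-1}\|_F^2=\frac N4\tr\big(Z^{-1}\Phi(Z)\big)\le\frac{N^2\theta}4 .
\]
In particular $\rho>0$, because $\kappa^\star>0$.

To choose $\theta$, compute the characteristic polynomial $x^d+c_1x^{d-1}+\dots+c_d$ of $\Phi$, where $d\le N^2$. Set $\theta=2\max_j|c_j|^{1/j}$. If $|x|\ge\theta$, then $\sum_j|c_j||x|^{-j}<1$, so $x$ is not a root. Hence $\theta>\rho$. Also $|c_j|\le(d\rho)^j$, so $\theta\le2N^2\rho$. Therefore $\kappa(g_0)\le N^4\kappa^\star$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Start from the element $g_0$ of Lemma~\ref{lem:start}. Proposition~\ref{prop:descent}, with $\nu=2$, $\Gamma=N$ and $b_0=4\log N$, gives part (ii) and the number of Newton steps in part (i).

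Next we solve the Newton subproblems by first-order steps. By \eqref{eq:robust}, the gradient of $M$ is $64$-Lipschitz in the Frobenius norm. The feasible set $\{H\in\fp:\|H\|\le1/32\}$ has Frobenius radius at most $\sqrt N$. The projection onto it clips eigenvalues, which keeps us in $\cA$.

After $j$ iterations, the accelerated projected gradient method \cite{BT09} therefore has error $O(N/j^2)$. The required accuracy $\underline b/(768N)$ is reached with $j=O(N/\sqrt{\underline b})$. The $O(N\log N)$ Newton steps with $b>1$ cost $O(N^2\log N)$ iterations. Afterwards $b$ shrinks by the factor $1-1/(768N)$ at each step until it reaches $\eps$. The remaining cost is a geometric sum of size $O(N^2/\sqrt\eps)$. This proves (i).

For (iii) we use the following result \cite[Theorems~5.1 and~5.2]{HS26}. Take a complete locally symmetric manifold of dimension $d\ge2$ with sectional curvatures in $[-c,c]$, and a $\Lambda$-Lipschitz geodesically convex function on a geodesically convex ball of radius $r$. The function can be minimized to within $\delta\Lambda r$ using $\mathrm{poly}(d,1+r\sqrt c)\log(2/\delta)$ value and subgradient queries. Between queries, $O(d^4\log(2d))$ arithmetic operations and evaluations of the exponential and logarithm maps are needed.

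With the Frobenius metric on $\fp$, our coset space is a symmetric Hadamard manifold of dimension between $2$ and $N^2$. It is totally geodesic in the manifold of positive definite matrices, so its curvature is bounded by an absolute constant. Its exponential and logarithm maps are computed by eigendecomposition. The function $\log\kappa$ is $4$-Lipschitz, and the chain rule turns subgradients of the norms into subgradients of $\log\kappa$.

By Corollary~\ref{cor:main}(i), a ball of radius $r=O(N^{3/2}\log(N/\eps))$ around $g_0$ contains an $\eps/2$-optimal point. Taking $\delta=\eps/(8r)$ proves (iii).
\end{proof}

\begin{remark}
The Newton scheme also gives an alternative to the $\widetilde O(\kappa^2\log(1/\eps))$ gradient steps of \cite[Theorem~2.5]{DET25} for left preconditioning by an arbitrary symmetric group. Let $A$ have rank $m$, put $B=A^\dagger$, use Frobenius norms, and adjoin the scalars to the group.

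If $\kappa(X_0),\kappa(X_1)\le\kappa(I)$, then $X_1X_0^{-1}=(X_1A)(BX_0^{-1})$ has operator-norm condition number at most $\kappa(I)^2$. So on this sublevel set, \eqref{eq:old} already gives \eqref{eq:main} with $\Gamma=1+\log\kappa(I)$. The iterates stay in the set if we take $H=0$ whenever $M(H)>0$. Hence $O(\Gamma(\Gamma+\log(1/\eps)))$ Newton steps suffice.
\end{remark}

\subsection{Hardness for tall matrices}

\begin{lemma}\label{lem:gadget}
Given nonzero vectors $u_j,w_j\in\ZZ^{k+1}$ for $1\le j\le J$, one can construct in polynomial time an integer matrix $A$ of full column rank for which the infimum in Theorem~\ref{thm:hard} equals
\[
\inf_{p_0,\dots,p_k>0}\ \sum_{j=1}^J\big(r_j+r_j^{-1}\big),\qquad
r_j=\Big(\frac{\sum_ip_iu_{ji}^2}{\sum_ip_iw_{ji}^2}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_{2J}$ be distinct columns of a Sylvester--Hadamard matrix of order less than $4J$. They are orthogonal vectors with entries $\pm1$. Let $A$ have the $2J$ linearly independent columns $u_j\otimes h_{2j-1}\pm w_j\otimes h_{2j}$. Its rows fall into groups indexed by $i=0,\dots,k$.

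We may assume that $X$ is positive. Put $M=A^*X^2A$. By the Cauchy--Schwarz inequality, the minimum over $Y$ is
\[
\sum_l\sqrt{M_{ll}(M^{-1})_{ll}}=\sum_l\frac1{\sin\vartheta_l},
\]
where $\vartheta_l$ is the angle between column $l$ of $XA$ and the span of the other columns.

Let $p_i$ be the sum of the squared entries of $X$ in row group $i$. For $a=X(u_j\otimes h_{2j-1})$ and $b=X(w_j\otimes h_{2j})$ we have $|a|/|b|=r_j$, and
\[
\frac1{\sin^2\angle(a+b,a-b)}
=\frac{(|a|^2+|b|^2)^2-4\langle a,b\rangle^2}{4|a|^2|b|^2-4\langle a,b\rangle^2}
\ge\frac{(r_j+r_j^{-1})^2}4 .
\]
So the columns $a\pm b$ together contribute at least $r_j+r_j^{-1}$. If $X$ is constant on each row group, then all $2J$ vectors $a,b$ are pairwise orthogonal, and equality holds. Every $p$ arises from such an $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $l\ge1$ nonempty subsets of $\{1,\dots,k\}$, let $\tau$ be the least size of a set that meets them all. This is the set cover problem in its hitting set form, and $\tau$ is NP-hard to approximate within any constant \cite{BGLR93}.

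Put $J=k+l$ and $c=2J$, and write $x_i=p_i/p_0$. In Lemma~\ref{lem:gadget} use one pair for each element $i$ and one for each given set $S$:
\begin{align*}
(u,w)&=(e_0+ce_i,\ e_0+e_i),& r^2&=\frac{1+c^2x_i}{1+x_i};\\
(u,w)&=(ck^2e_0+\mathbf 1_S,\ \mathbf 1_S),& r^2&=1+\frac{c^2k^4}{\sum_{i\in S}x_i}.
\end{align*}
Let $x_i\to\infty$ on a smallest hitting set and $x_i\to0$ elsewhere. Then $\tau$ of the ratios tend to $c$ and the others tend to $1$. So the infimum is at most $c\tau+2J\le2c\tau$.

Conversely, for any $x$ put $U=\{i:x_i\ge1\}$. Each element of $U$ contributes at least $c/\sqrt2$. If $U$ meets all the given sets, the sum is thus at least $c\tau/\sqrt2$. If $U$ misses a set $S$, then $S$ alone contributes at least $ck^{3/2}\ge c\tau$. The infimum therefore lies between $c\tau/\sqrt2$ and $2c\tau$.
\end{proof}

\section{Preconditioning Polynomial Systems}\label{sec:poly}

Here $V_1$ is the space of $m$-tuples of polynomials of degree at most $D$, with the unitarily invariant Bombieri--Weyl inner product. For the group of diagonal matrices, the monomial $x^\alpha$ in equation $i$ has weight $(e_i,-\alpha)$. The weights of $V_2=\CC^{n\times m}$ are $(-e_j,e_l)$.

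\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In the proof of the general assertion, take $\fa$ to be the real diagonal matrices with their standard basis. Then $c_G=1$, $r=N+1$, and we may take $W=D+1$, since $\sqrt{D^2+2}\le D+1$. The set $\Omega$ has at most $(2W+1)^r$ elements. So Lemma~\ref{lem:torus} gives $\Gamma=(D+1)^{O(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} in the polynomial case]
Diagonalize $H$ by a pair of unitary matrices. The list of weights shows that $\Pi_1(H)$ is Hermitian with eigenvalues of modulus at most $(D+1)\|H\|$. The operator $\Pi_2(H)$ has norm at most $2\|H\|$ on $V_2$. So Proposition~\ref{prop:descent} applies with $\nu=D+1$.
\end{proof}

Suppose that only the equations are recombined and that $m\le n$. Then $\|Xf\|_W=\|XA\|_F$, where $A$ is the square root of the Gram matrix of $f$, padded with zero columns \cite[\S6.3]{DET25}. This is an instance of the linear case, so the input-independent bounds of Theorem~\ref{thm:algo} apply to block-diagonal recombination. We do not know whether optimal changes of variables can be found in polynomial time.

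\end{document}
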